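\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{corollary}[theorem]{\indent Corollary}
\theoremstyle{definition}
\newtheorem{example}{\indent Example}[section]

\title{Edges, up-sets and a short proof of the LYM--Kraft inequality
for level-regular posets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Visk and Riet: in a
level-regular graded poset with finite levels, the densities of an
antichain in the levels sum to at most 1. Infinitely many levels and
multiple edges are allowed. The proof consists of one inclusion between
two sets of edges and a telescoping sum. It condenses the classical
shadow argument so that neither shadows nor chains are needed. The same
inclusion gives the counterexample of Visk and Riet to a McMillan-type
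converse.
\end{abstract}

\section{Introduction}

In the rank modulation scheme for flash memories~\cite{jiang}, a block of
cells stores a permutation, namely the order of its charges. If blocks
may have different lengths, one wants to know how many short codewords a
code can have when no codeword may occur inside another.

Visk and Riet~\cite{vr} approached this question through an inequality
for antichains in level-regular graded posets with finite levels. It
contains the Kraft inequality for prefix-free codes~\cite{kraft} and the
Bollob\'as-Lubell-Yamamoto-Meshalkin (LYM)
inequality~\cite{bol,lubell,meshalkin,yamamoto}. Its usual proofs either
count chains running through all the levels, or move the antichain one
level at a time with the help of a lemma on shadows.

In this note we prove the full theorem in one paragraph
(Theorem~\ref{main}). Let $U$ be the set of elements lying at or above
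some element of an antichain $A$. An edge of the Hasse diagram that starts
in $U$ must end in $U\setminus A$. By regularity, the density of $U$
therefore grows at each level by at least the density of $A$ in that
level. Since a density cannot exceed 1, the inequality follows.

Only the simplification is claimed as a contribution.
Section~\ref{compare} says which ideas are inherited and which steps
have been removed.

\section{Notation}

We write $[k]:=\{1,\dots,k\}$ and $\mathbb{N}_0:=\{0,1,\dots\}$, and
$\#X$ for the size of a set $X$. The finite strings over $[r]$ form the
set $[r]^*$. Let $T_k$ consist of the non-empty strings over $[k]$ without
a repeated symbol, and let $\mathbb{T}_k$ consist of the permutations of
$[1],\dots,[k]$, written as strings.

Deleting symbols from a string leaves a \emph{subsequence}. This is a
\emph{substring} if the remaining positions are consecutive, and a
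\emph{prefix} if they form an initial segment. The \emph{pattern} of a
string in $T_k$ is obtained by replacing its $j$th smallest symbol with
$j$, for every $j$. For example, the pattern of $614$ is $312$.

\section{Classical codes and permutation codes}

These notions are needed only for Corollary~\ref{codes}. A \emph{code} is
an injection $c$ from a finite set into $[r]^*$, $T_k$ or $\mathbb{T}_k$,
and its values are the \emph{codewords}. If $a_l$ codewords have length
$l$, we follow~\cite{vr} and put, in the three cases respectively,
\[
K_c:=\sum_l\frac{a_l}{r^l},\quad
P_c:=\sum_l\frac{a_l}{\binom kl\,l!},\quad
\mathbb{P}_c:=\sum_l\frac{a_l}{l!}.
\]
A code is \emph{prefix-}, \emph{substring-} or \emph{subsequence-free} if
no codeword is, respectively, a prefix, substring or subsequence of
another. A code into $\mathbb{T}_k$ is \emph{pattern-free} or
\emph{substring-pattern-free} if no codeword is the pattern of,
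respectively, a subsequence or substring of another.

\section{A short proof of the generalised LYM and Kraft inequality}

The LYM inequality says that $\sum_{X\in A}\binom{n}{\#X}^{-1}\le1$ for
every antichain $A$ of subsets of $[n]$. Lubell~\cite{lubell} proved it by
counting maximal chains. Its extension to finite regular posets is traced
to Baker~\cite{baker} by Aydinian and Erd\H{o}s~\cite{ae}, who obtain it
from a version of the Ahlswede--Zhang identity~\cite{az}, again by
counting chains. Kleitman~\cite{kleitman} showed that, for finite graded
posets, the LYM property is equivalent to the normalised matching
property and to the existence of a regular covering by chains. We use
none of these results.

\subsection{Level-regular posets and densities}

In a poset $P$, an element $y$ \emph{covers} $x$ if $x<y$ and nothing lies
strictly between them. An \emph{antichain} is a set containing no pair
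$x<y$. The poset is \emph{graded} if it has a strictly increasing
\emph{rank function} $\rho:P\to\mathbb{N}_0$ that vanishes on minimal
elements and increases by exactly 1 along each cover. For $X\subseteq P$
put $X^{(i)}:=\{x\in X\mid\rho(x)=i\}$. The sets $P^{(i)}$ are the
\emph{levels}.

The \emph{Hasse diagram} has an edge starting at $x$ and ending at $y$
whenever $y$ covers $x$. As in~\cite{vr}, an edge may be repeated a finite
number of times, and edges are counted with multiplicity. We call $P$
\emph{level-regular} if the number of edges starting at an element, and
the number ending at it, depend only on its rank. Let $E_i$ be the
collection of edges from $P^{(i-1)}$ to $P^{(i)}$.

An element of rank $i\ge1$ is not minimal, and it covers any element of
largest rank strictly below it. So if $P^{(i)}$ is non-empty, then so are
$E_i$ and $P^{(i-1)}$. From now on $i$ runs over the ranks of the
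non-empty levels. When these are finite, the \emph{density} of $X$ in
level $i$ is
\[
\mu_i(X):=\frac{\#X^{(i)}}{\#P^{(i)}}.
\]

\subsection{The inequality and its proof}

\begin{theorem}[{\cite[Theorem V.2]{vr}}]\label{main}
Every antichain $A$ in a level-regular graded poset $P$ with finite
levels satisfies
\[
L_A:=\sum_i\mu_i(A)\le1.
\]
\end{theorem}

\begin{proof}
Let $U:=\{p\in P\mid p\ge a\text{ for some }a\in A\}$. An edge that starts
in $U$ ends strictly above an element of the antichain $A$, hence in
$U\setminus A$. By regularity, the fraction of $E_i$ starting in $U$ is
$\mu_{i-1}(U)$, and the fraction ending in $U\setminus A$ is
$\mu_i(U)-\mu_i(A)$. Therefore
\begin{equation}\label{step}
\mu_i(A)\le\mu_i(U)-\mu_{i-1}(U)\qquad(i\ge1).
\end{equation}
As $\mu_0(A)=\mu_0(U)$, adding up gives
$\sum_{i=0}^{N}\mu_i(A)\le\mu_N(U)\le1$ for every rank $N$.
\end{proof}

\begin{example}
Take the antichain $A=\{\{1\},\{2,3\}\}$ of subsets of $[3]$. The
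densities of $U$ are $0,\frac13,1,1$, and those of $A$ are
$0,\frac13,\frac13,0$. Of the six edges in $E_2$, two start in $U$ and four
end in $U\setminus A$. So~\eqref{step} has slack $\frac13$ at $i=2$, which
accounts for $L_A=\frac23$.
\end{example}

In general, the slack $\varepsilon_i$ in~\eqref{step} is the fraction of
$E_i$ that starts outside $U$ and ends in $U\setminus A$. If $P$ has a
greatest element and $A\ne\emptyset$, then $U$ has density 1 in the top
level, and the same sum gives $L_A+\sum_{i\ge1}\varepsilon_i=1$. This is
the Ahlswede--Zhang identity for antichains in regular
posets~\cite[Corollary 2.2]{ae}.

\subsection{Comparison with earlier proofs}\label{compare}

\emph{The chain proof.} The simplest earlier proof known to us is
Lubell's, adapted to regular posets. One cuts $P$ off at a level $N$ and
considers all paths from level 0 to level $N$. If $u_j$ and $d_j$ are the
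up- and down-degrees in level $j$, then an element of rank $i$ lies on
$d_1\cdots d_i\,u_i\cdots u_{N-1}$ paths. Hence the paths are spread evenly
over each level, and the inequality follows because each path meets $A$
at most once. The probabilistic version instead joins random edges into a
random chain and checks its distribution level by level; see~\cite{yy} for
a recent use of that method.

Both versions construct an object spanning all the levels and then prove
that it is evenly spread. The proof above omits both steps. It needs even
spreading only for single edges, where this is the hypothesis of the
theorem. What it adds is the definition of $U$ and a telescoping sum. The
chain proof is already short, so the saving lies in the constructions
more than in the number of lines. For subsets of $[n]$, where symmetry
makes the even spreading of chains evident, we claim no gain over Lubell.

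\emph{The shadow proof.} This is the closest relative of our argument. It
goes back to Sperner's method~\cite{sperner}, see
also~\cite{bolbook}, and is the route taken in~\cite{vr}. There, two edge
counts give the Local LYM lemma: the set of elements covered by a subset
of a level, called its shadow, is at least as dense as that subset. The
top level of $A$ is replaced by its shadow, the result is checked to be an
antichain with no smaller value of $L_A$, and an induction and a passage
to infinite posets complete the proof.

A known variant, used for subsets of a finite set in~\cite{mathlib},
applies the Local LYM lemma inductively to the levels of the down-set
generated by $A$. So the idea of following the density of such a set is
not ours, and~\eqref{step} could also be deduced from the upward form of
that lemma. Looking at the edges that enter the up-set $U$ is the idea of
Ahlswede and Zhang~\cite{az}, who count the chains through them. Our
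shortcut is to compare the edges starting in $U$ directly with those
ending in $U\setminus A$. This one inclusion replaces the shadow lemma,
the calculation with degrees and the bookkeeping of the induction.

\section{The converse McMillan theorem and applications to codes}

Any finite list of lengths with $K_c\le1$ is realised by a prefix-free
classical code~\cite{kraft,mcmillan}. Visk and Riet showed that the
analogous statement for antichains can fail. This can be read off from the
case of equality in~\eqref{step}. The next theorem is a local form of the
known strict LYM inequality; compare~\cite[Corollary 2.13]{ae}, which
builds on work of Engel.

\begin{theorem}\label{equality}
Let $P$ be a level-regular graded poset with finite levels, let $A$ be an
antichain with $L_A=1$, and let $j$ be the least rank occurring in $A$.
Suppose that $P^{(j+1)}\ne\emptyset$ and that the edges $E_{j+1}$, with
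directions ignored, form a connected graph on $P^{(j)}\cup P^{(j+1)}$. Then
$A^{(j)}=P^{(j)}$.
\end{theorem}

\begin{proof}
Summing~\eqref{step} gives $L_A\le1-\varepsilon_{j+1}$, so
$\varepsilon_{j+1}=0$. Thus an edge of $E_{j+1}$ starts in $U$ if and only
if it ends in $U\setminus A$. The non-empty set
$U^{(j)}\cup(U\setminus A)^{(j+1)}$ therefore contains both ends or neither
end of each such edge. By connectedness it contains $P^{(j)}$. Finally,
$U^{(j)}=A^{(j)}$ by the choice of $j$.
\end{proof}

\begin{corollary}[{cf.~\cite[Theorem VI.2]{vr}}]
In a level-regular graded poset with finite levels, suppose that two
non-empty levels $P^{(j)}$ and $P^{(j+1)}$ induce a connected graph and
that their sizes have a common divisor $g>1$. Then no antichain has
exactly $\frac{g-1}{g}\#P^{(j)}$ elements of rank $j$, exactly
$\frac1g\#P^{(j+1)}$ of rank $j+1$, and no others, although these densities
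sum to $1$.
\end{corollary}

\begin{proof}
Such an antichain would have $L_A=1$, least rank $j$ and
$A^{(j)}\ne P^{(j)}$, contrary to Theorem~\ref{equality}.
\end{proof}

The following inequalities of~\cite{vr} need Theorem~\ref{main} only for
forests.

\begin{corollary}\label{codes}
A prefix-, substring- or subsequence-free code into $[r]^*$ has
$K_c\le1$, and such a code into $T_k$ has $P_c\le1$. A subsequence-,
pattern- or substring-pattern-free code into $\mathbb{T}_k$ has
$\mathbb{P}_c\le1$.
\end{corollary}

\begin{proof}
We give each string, other than the shortest ones, a parent that is one
symbol shorter, and place ancestors below their descendants. If the number
of children of a string depends only on its length $l$, this is a
level-regular graded poset whose levels consist of the strings of equal
length. By Theorem~\ref{main} it suffices to choose the parents so that
the codewords form an antichain.

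In $[r]^*$ and $T_k$, delete the last symbol. There are $r$ and $k-l$
children respectively. Ancestors are prefixes, hence also substrings and
subsequences.

In $\mathbb{T}_k$, for a subsequence-free code, delete the largest symbol.
There are $l+1$ children, one for each position of the new symbol, and
ancestors are subsequences. In the other two cases, delete the last symbol
and take the pattern. There are $l+1$ children, one for each value of the
last symbol, and ancestors are patterns of prefixes.
\end{proof}

We remark that~\cite[Corollary VI.4]{vr} also asserts $\mathbb{P}_c\le1$
for prefix-free and for substring-free codes into $\mathbb{T}_k$. These two
cases must be left out: the codewords $12$, $21$, $132$ have both
properties and give $\mathbb{P}_c=\frac76$. This does not affect
Theorem~\ref{main}.

\section{Open problems}

McMillan~\cite{mcmillan} proved $K_c\le1$ for all uniquely decodable
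codes, and these need not be antichains in the prefix order. Visk and Riet
ask for similar extensions of the other notions of freeness. Our argument
does not answer this. Is there a substitute for the set $U$ that
makes~\eqref{step} work for such codes?

\end{document}
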